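# A short proof of the approximation theorems for multiple-output Gaussian gated mixtures of linear experts

Claude

*Autonomous unpublished manuscript*

### Abstract

Gaussian gated mixture of linear experts (MoLE) models are used to approximate conditional densities and regression functions. For multivariate outputs, Nguyen, Chamroukhi and Forbes showed that one such model can approximate all marginal conditional densities in Kullback–Leibler divergence. Their proof rests on a univariate theorem of Norets and Pelenis. We give a short proof from first principles: round the data to a grid, smooth with a Gaussian kernel, reserve a fixed small weight for a standard normal expert, and apply Fatou's lemma. The proof needs no continuity or compactness, and it also covers joint conditional densities. It uses two integrability conditions, both of which are necessary on compact input spaces. One of them, a finite second moment, is missing from the original statement. We also give a direct proof of the companion theorem on mean functions.

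**Keywords:** conditional density; Gaussian gate; Kullback–Leibler divergence; mixture of experts; multiple-output; universal approximation

## 1 Introduction

A mixture of experts (Jacobs et al., 1991) describes an output $Y\in\mathbb R^q$, given an input $X\in\mathbb X\subseteq\mathbb R^p$, by a finite mixture whose weights vary with the input. Let $\phi_d(\cdot;\mu,\Sigma)$ be the $d$-variate normal probability density function (PDF), let $\phi_d(\cdot)=\phi_d(\cdot;0,I)$, and let $[n]=\{1,\dots,n\}$. The Gaussian gates of Xu et al. (1995) are

$$
\mathrm{Gate}_z(x)=\frac{\pi_z\phi_p(x;\mu_z,\Sigma_z)}{\sum_{\zeta=1}^n\pi_\zeta\phi_p(x;\mu_\zeta,\Sigma_\zeta)},\qquad z\in[n],
$$

where the $\pi_z$ are positive and sum to one. A Gaussian gated mixture of linear experts (MoLE) model and its mean function are

$$
f(y|x)=\sum_{z=1}^n\mathrm{Gate}_z(x)\,\phi_q(y;a_z+B_z^\top x,C_z),\qquad
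m(x)=\sum_{z=1}^n\mathrm{Gate}_z(x)\,(a_z+B_z^\top x).\tag{1}
$$

Nguyen, Chamroukhi and Forbes (2019), henceforth NCF, state two approximation theorems for $q\ge1$. Their Theorem 3 says that a single model $f$ can approximate the conditional PDFs of $Y_1,\dots,Y_q$ simultaneously in Kullback–Leibler (KL) divergence. Their Theorem 4 says that the functions $m$ are dense among continuous functions on a compact set. NCF take the case $q=1$ from Norets and Pelenis (2014) and Wang and Mendel (1992), respectively. They then assemble the coordinates with lemmas on products and sums of models. Our main subject is the density theorem, which is the harder of the two.

The established method for such theorems is that of Norets (2010, Props. 2.1 and 4.1), who treats soft-max gates and already allows multivariate outputs. It partitions the input and output spaces, couples five sequences of scale parameters, and uses three auxiliary lemmas on the Gaussian kernel. Dominated convergence is justified by bounding the model below by a local infimum of the target, separately in the centre and in the tails. For unconditional PDFs that are continuous and positive, Nguyen (2026, Thm. 4.2) instead combines uniform approximation on growing balls with a list of tail estimates.

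Both constructions contain a broad Gaussian component whose weight is a tail probability. That weight vanishes as the approximation is refined, and the remaining components need a lower bound of their own. We keep the weight fixed until the limit has been taken. The broad component then dominates the log-ratio everywhere, and the remaining components need only converge almost everywhere. Ordinary kernel smoothing achieves this. Since smoothing commutes with taking marginals, there is also nothing to assemble.

The ingredients have earlier sources. Mixing an estimate with a reference density to control KL divergence is the idea behind Barron's estimator (see Barron et al., 1992). Ratios of kernel smoothers go back to Rosenblatt (1969), and conditioning a joint Gaussian mixture is used by Xu et al. (1995) and Norets and Pelenis (2012). Our contribution is to show that these ideas suffice for the whole proof, under the weakest possible integrability conditions. For mean functions we use the familiar concentration of gates at nearby centres, as in Norets (2010, Sec. 4) and He et al. (2026, Prop. 2.2), and claim no novelty for it.

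Section 2 fixes notation and lists the textbook facts that we use. Section 3 states the results, Section 4 proves them, and Section 5 discusses them. The Appendix contains the supporting proofs.

## 2 Preliminary results

Following NCF, let $\mathcal L_q(\mathbb X)$ and $\mathcal M_q(\mathbb X)$ be the classes of all $f$ and all $m$ of the form (1), with $n$ arbitrary. Let $\mathcal L_q^*(\mathbb X)$ and $\mathcal M_q^*(\mathbb X)$ be the subclasses in which every $B_z=0$. Write $\log^+t=\max\{\log t,0\}$.

Assume, as NCF do, that $X$ has a PDF $g_X$. For a nonempty $J\subseteq[q]$, put $Y_J=(Y_j)_{j\in J}$, and let $f_J(y_J|x)$ be the corresponding marginal of a model $f$. If $Y_J$ has a conditional PDF $g_J(y_J|x)$, define

$$
D_J(f)=\mathbb E\log\frac{g_J(Y_J|X)}{f_J(Y_J|X)}.
$$

This is well defined in $[0,\infty]$, because $\log(g_J/f_J)\ge1-f_J/g_J$ and $\mathbb E(f_J/g_J)\le1$. Here and below, omitted arguments are $(Y_J|X)$, and target PDFs are extended by zero outside their domains. We call $J$ *admissible* if $g_J$ exists and

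**[C1]** $\mathbb E\|Y_J\|^2<\infty$,

**[C2]** $\mathbb E\log^+g_J(Y_J|X)<\infty$.

For $J=\{j\}$ we write $g_j$ and $D_j$. NCF suppose that each $g_j$ exists, that it is almost surely continuous (their [B1], which we do not need), and that

**[B2]** for each $j\in[q]$ there is a $\rho>0$ such that $\mathbb E\log(g_j/\underline g_j)<\infty$, where

$$
\underline g_j(y|x)=\inf\{g_j(t|s): s\in\mathbb X,\ \|s-x\|\le\rho,\ |t-y|\le\rho\}.
$$

We use three facts from integration theory (Folland, 1999, Prop. 8.5, Cor. 2.32 and Lem. 2.18).

1. *Continuity of translation.* If $u\in L^1(\mathbb R^d)$, then $\omega_u(t)=\|u(\cdot-t)-u\|_1$ is at most $2\|u\|_1$ and tends to $0$ as $t\to0$.
2. *Subsequences.* A sequence that converges in $L^1$ has a subsequence that converges almost everywhere to the same limit.
3. *Fatou's lemma.* If random variables $R_k$ are bounded above by one integrable random variable, then $\limsup_k\mathbb ER_k\le\mathbb E\limsup_kR_k$.

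## 3 Main results

**Theorem 1.** *For every $\epsilon>0$ there is an $f\in\mathcal L_q^*(\mathbb X)$ such that $D_J(f)<\epsilon$ for all admissible $J\subseteq[q]$ simultaneously.*

The whole vector $Y$ is not required to have a conditional PDF. When $\mathbb X$ is compact, neither integrability condition can be weakened.

**Proposition 1.** *Let $\mathbb X$ be compact and suppose that $g_J$ exists. If $D_J(f)<\infty$ for some $f\in\mathcal L_q(\mathbb X)$, then $J$ is admissible.*

The proof is in the Appendix. The necessity of [C1] for unconditional mixtures is due to Nguyen (2026, Thm. 3.4). Taking singletons $J$, we obtain Theorem 3 of NCF together with its exact range of validity.

**Corollary 1.** *Let $\mathbb X$ be compact and assume [B2].*

*(a) If $\mathbb EY_j^2<\infty$ for all $j$, then for every $\epsilon>0$ there is an $f\in\mathcal L_q^*(\mathbb X)\subset\mathcal L_q(\mathbb X)$ with $D_j(f)<\epsilon$ for all $j\in[q]$.*

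*(b) If $\mathbb EY_j^2=\infty$ for some $j$, then $D_j(f)=\infty$ for every $f\in\mathcal L_q(\mathbb X)$.*

This differs from the printed statement of NCF in two ways. First, that statement reads "for some $\epsilon>0$", whereas we prove the intended and stronger claim for every $\epsilon>0$.

Second, it omits the moment condition, which does appear in Norets (2010, Assumption 4.1), and it is false without it. Let $X$ be uniform on $[0,1]$, and let $Y$ be an independent standard Cauchy variable. The conditional PDF is continuous and its logarithm is $1$-Lipschitz, so [B1] and [B2] hold. Yet every model has infinite divergence, by part (b).

No valid case is lost by this correction. By Proposition 1, every distribution for which the conclusion of NCF holds, even for one $\epsilon$, is covered by Theorem 1.

Our second theorem is Theorem 4 of NCF. Let $\mathcal C_q(\mathbb X)$ be the space of continuous maps $u:\mathbb X\to\mathbb R^q$, with norm $\|u\|_{q,\infty}=\sum_{j=1}^q\sup_{x\in\mathbb X}|u_j(x)|$.

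**Theorem 2.** *If $\mathbb X$ is compact, then $\mathcal M_q^*(\mathbb X)$, and hence $\mathcal M_q(\mathbb X)$, is dense in $\mathcal C_q(\mathbb X)$.*

## 4 Proofs of main results

We need one lemma, a variant of the usual $L^1$ convergence of mollifiers. The Appendix derives it in a few lines from continuity of translation.

**Lemma 1.** *Let $V\in\mathbb R^d$ have PDF $g$, and let $V_k$ be random vectors with $k(V_k-V)\to0$ almost surely. Then the PDFs $v\mapsto\mathbb E\,\phi_d(v;V_k,k^{-2}I)$ converge to $g$ in $L^1(\mathbb R^d)$.*

### 4.1 Proof of Theorem 1

Put $W=(X,Y)$. Let $W_k=k^{-2}\lfloor k^2W\rfloor$, coordinatewise, if $\|W\|\le k$, and let $W_k=0$ otherwise. Then $k(W_k-W)\to0$, and the law of $W_k$ consists of finitely many atoms $(\mu_z,a_z)$ with masses $\pi_z>0$. Define

$$
h_k(y|x)=\frac{\sum_z\pi_z\,\phi_p(x;\mu_z,k^{-2}I)\,\phi_q(y;a_z,k^{-2}I)}{\sum_z\pi_z\,\phi_p(x;\mu_z,k^{-2}I)}\in\mathcal L_q^*(\mathbb X).
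$$

Let $J$ be admissible. The marginal $h_{k,J}$ is the same ratio with $y$ and $a_z$ restricted to the coordinates in $J$. By Lemma 1 with $V=(X,Y_J)$, its numerator tends to $g_Xg_J$ in $L^1$. By Lemma 1 with $V=X$, its denominator tends to $g_X$ in $L^1$. Pass to a subsequence along which these finitely many limits hold almost everywhere. Since $g_X(X)>0$ almost surely,

$$
h_{k,J}(Y_J|X)\to g_J(Y_J|X)\quad\text{almost surely, for every admissible }J.\tag{2}
$$

Now fix $\eta\in(0,1)$ with $-\log(1-\eta)<\epsilon$, and set

$$
f_k(y|x)=(1-\eta)\,h_k(y|x)+\eta\,\phi_q(y).
$$

This model lies in $\mathcal L_q^*(\mathbb X)$: split each gate into two copies with weights $(1-\eta)\pi_z$ and $\eta\pi_z$, and give the second copy the expert $\phi_q$. Because $f_{k,J}\ge\eta\,\phi_{|J|}$, we have

$$
\log\frac{g_J}{f_{k,J}}\le\log^+g_J+\frac{\|Y_J\|^2}{2}+\log\frac{(2\pi)^{|J|/2}}{\eta}.
$$

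The right side does not depend on $k$, and it is integrable by [C1] and [C2]. Fatou's lemma, the bound $f_{k,J}\ge(1-\eta)h_{k,J}$, and (2) give

$$
\limsup_kD_J(f_k)\le\mathbb E\limsup_k\log\frac{g_J}{f_{k,J}}\le-\log(1-\eta)<\epsilon.
$$

There are finitely many $J$, so $f=f_k$ has the required property for large $k$ in the subsequence. ∎

### 4.2 Proof of Corollary 1

Part (b) follows from Proposition 1. For part (a), it suffices by Theorem 1 to check that [B2] implies [C2] (cf. Nguyen, 2026, Lem. 4.17). We have

$$
2\rho\,\underline g_j(y|x)\le\int_{y-\rho}^{y+\rho}g_j(t|x)\,\mathrm dt\le1.
$$

Since $g_j\ge\underline g_j$, it follows that $\log^+g_j\le\log(g_j/\underline g_j)+|\log 2\rho|$, which is integrable by [B2]. ∎

If $Y_j$ takes values in an interval of length $\ell$ and the infimum in [B2] is restricted to that interval, the same argument applies with $\min\{\rho,\ell\}$ in place of $2\rho$.

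### 4.3 Proof of Theorem 2

Let $u\in\mathcal C_q(\mathbb X)$, $M=\sup_{\mathbb X}\|u\|$, and $\epsilon>0$. Choose $\delta>0$ such that $\|u(x)-u(s)\|\le\epsilon$ whenever $\|x-s\|\le2\delta$. Choose $\mu_1,\dots,\mu_n\in\mathbb X$ such that every $x\in\mathbb X$ is within $\delta$ of one of them.

Take $\pi_z=1/n$ and $\Sigma_z=(2\lambda)^{-1}I$, so that $\mathrm{Gate}_z(x)$ is proportional to $e^{-\lambda\|x-\mu_z\|^2}$. If $x\in\mathbb X$ and $\|x-\mu_z\|>2\delta$, comparison with the nearest centre gives $\mathrm{Gate}_z(x)\le e^{-3\lambda\delta^2}$. The gates sum to one, so for large $\lambda$,

$$
\sup_{x\in\mathbb X}\Big\|\sum_{z=1}^n\mathrm{Gate}_z(x)\,u(\mu_z)-u(x)\Big\|\le\epsilon+2nMe^{-3\lambda\delta^2}\le2\epsilon.\tag{3}
$$

Thus $m=\sum_z\mathrm{Gate}_z\,u(\mu_z)\in\mathcal M_q^*(\mathbb X)$ satisfies $\|m-u\|_{q,\infty}\le2q\epsilon$. ∎

## 5 Discussion and conclusions

The density theorem follows from one smoothing lemma and one application of Fatou's lemma. The proof is the same for every $q$. It uses no univariate approximation theorem, no product formula for Gaussian PDFs, no local lower bound on the approximant, and no tail estimate.

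NCF ask whether the dependence between the outputs can also be approximated. Norets (2010) gives such a result under continuity and local regularity conditions. With $J=[q]$, Theorem 1 and Proposition 1 give an exact answer: on a compact input space, a joint conditional PDF is a KL limit of MoLE models if and only if it satisfies [C1] and [C2].

The same two proofs apply with the input deleted. They show that a PDF $g$ on $\mathbb R^q$ is a KL limit of finite Gaussian mixtures if and only if it has a finite second moment and $\int g\log^+g<\infty$. This removes the continuity and positivity assumptions from Nguyen (2026, Thm. 4.2).

In each model that we construct, the gates share a covariance matrix $\sigma^2I$. The factor $e^{-\|x\|^2/(2\sigma^2)}$ then cancels and leaves soft-max gates with affine scores (cf. Nguyen et al., 2021, Lem. 1). Hence Theorems 1 and 2 hold for soft-max gating as well. Like the theorems of NCF, they give no rate in the number of experts.

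## Appendix

### Proof of Lemma 1

Let $N$ be standard normal in $\mathbb R^d$, and put

$$
r_k(v)=\mathbb E\,\phi_d(v;V_k,k^{-2}I),\qquad \bar r_k(v)=\mathbb E\,\phi_d(v;V,k^{-2}I)=\mathbb E\,g(v-N/k).
$$

Move each norm inside the expectation, and substitute $s=k(v-V)$ in the first integral. This gives

$$
\|r_k-g\|_1\le\|r_k-\bar r_k\|_1+\|\bar r_k-g\|_1\le\mathbb E\,\omega_{\phi_d}\big(k(V_k-V)\big)+\mathbb E\,\omega_g(N/k).
$$

Both integrands are at most $2$ and tend to $0$ almost surely, so both expectations tend to $0$. ∎

### Proof of Proposition 1

For each $x$, the marginal $f_J(\cdot|x)$ is a convex combination of $n$ Gaussian PDFs. Their covariances are fixed, and their means are bounded over $x\in\mathbb X$. Since $\|y-a\|^2\ge\|y\|^2/2-\|a\|^2$, there are $c,C>0$ such that $f_J(y|x)\le Ce^{-2c\|y\|^2}$ for all $x\in\mathbb X$ and all $y$.

As $D_J(f)<\infty$, the variable $R=\log(g_J/f_J)+\log C$ is integrable, and

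$$
\log g_J+2c\|Y_J\|^2\le R.
$$

Hence $\log^+g_J\le|R|$, which gives [C2]. Next put $\psi(y)=e^{-c\|y\|^2}$. Then

$$
c\|Y_J\|^2\le R+\log\frac{\psi(Y_J)}{g_J}\le R+\frac{\psi(Y_J)}{g_J}.
$$

The last term has expectation at most $\int\psi<\infty$, which gives [C1]. ∎

### Inputs without a Lebesgue density

Norets (2010) allows the density of $X$ to be taken with respect to a general measure. Although nothing above requires it, we show that Corollary 1 holds for an arbitrary law $P$ of $X$ on the compact set $\mathbb X$. The PDF $g_X$ was used only to obtain (2). It therefore suffices to find models in $\mathcal L_q^*(\mathbb X)$ that satisfy (2) for singletons $J$.

Let $u(x)\in L^1(\mathbb R^q)$ be the PDF $y\mapsto\prod_jg_j(y_j|x)$. The map $u$ is Borel, because $L^1$ is separable and $x\mapsto\|u(x)-v\|_1$ is measurable for each $v\in L^1$. Lusin's theorem states that a Borel map from $\mathbb X$ to a separable metric space has a continuous restriction to a closed set of probability arbitrarily close to one (Dudley, 2002, Thm. 7.5.2). Given $\gamma>0$, take such a set $K$ for $u$, with $P(K)>1-\gamma$.

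The proof of (3) is valid for maps into any normed space. It yields gates and centres with $\|\sum_z\mathrm{Gate}_z(x)u(\mu_z)-u(x)\|_1\le2\gamma$ on $K$. By Lemma 1, with the rounding of Section 4.1, each $u(\mu_z)$ is within $\gamma$ in $L^1$ of a finite Gaussian mixture $v_z$. Splitting each gate according to the weights of $v_z$ shows that $h=\sum_z\mathrm{Gate}_z\,v_z$ lies in $\mathcal L_q^*(\mathbb X)$. Moreover,

$$
\mathbb E\|h(\cdot|X)-u(X)\|_1\le3\gamma+2P(\mathbb X\setminus K)\le5\gamma.
$$

Taking marginals does not increase $L^1$ distance. So, as $\gamma\to0$, the $j$th marginal of $h$ tends to $g_j$ in $L^1(P\otimes\mathrm dy_j)$, for every $j$. The law of $(X,Y_j)$ is absolutely continuous with respect to $P\otimes\mathrm dy_j$, so a subsequence satisfies (2) for all singletons. ∎
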